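# When Soft Voting Is Optimal for Policy-Aware Private Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary synthesizers see private data only through Gaussian-noised vote histograms. Hu, Ramesh Babu and Milani showed that, under a Blowfish policy, a soft vote can need less noise than a hard one. Their analysis leaves open how close voting can come to the best mechanism the policy permits, and whether repeated rounds are needed. We answer both questions for $\ell_p$ error on linear workloads and find two sharp thresholds.

For $1\le p\le2$, one soft vote is optimal up to a polylogarithmic factor, for every policy graph, workload and database size. This covers $\ell_1$ error on marginals and extends to Wasserstein error in any metric. For $2<p\le3$, logarithmically many adaptive rounds achieve the same guarantee, while one round can lose a polynomial factor. For $p>3$, no number of rounds suffices: the worst-case loss is $\kappa^{1-3/p}$ up to polylogarithmic factors, where $\kappa$ is an effective database size. Both thresholds already appear under standard differential privacy. Our mechanisms are not computationally efficient.

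## 1 Introduction

A differentially private (DP) synthesizer must hide every possible change to one record. Blowfish privacy [1] asks it to hide only the substitutions listed as edges of a policy graph. A data owner accepts this weaker protection in exchange for accuracy, so it matters whether a given synthesizer can deliver that accuracy.

Private Evolution [2] reads its data through a narrow interface. In each round every record casts a vote, and the sum of the votes is released with Gaussian noise. Hu, Ramesh Babu and Milani [3] observed that the usual one-hot vote has full sensitivity as soon as it separates the ends of one protected edge. They allowed votes to be arbitrary probability vectors and proved a tight sensitivity bound for a softmax vote. Smoothing also discards information, however, and in their experiments the net gain changes sign with the privacy budget.

A sensitivity bound cannot tell whether such losses belong to one vote, to voting in general, or to the policy. Our question is: *for which measures of error can voting deliver all the accuracy that a policy allows, and how many rounds does it take?*

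Table 1 gives the answer. Each positive entry holds for every policy graph, workload and database size. The benchmark is the best of all mechanisms that satisfy the policy, including those with direct access to the records.

**Table 1: Worst-case ratio of the best voting error to the optimal error.**

| Error | One round | Adaptive rounds |
|---|---|---|
| $\ell_p$ with $1\le p\le2$; Wasserstein | polylogarithmic | polylogarithmic |
| $\ell_p$ with $2<p\le3$ | polynomial | polylogarithmic |
| $\ell_p$ with $3<p\le\infty$ | polynomial | $\tilde\Theta(\kappa^{1-3/p})$ |

We make three contributions.

- *A lower bound for all mechanisms.* A factorization cost $\Lambda_p$, defined from short substitutions, is at most a constant times the optimal error (Section 4).
- *Votes that match it.* Voting attains $\Lambda_p$ up to polylogarithmic factors, in one round when $p\le2$ and in logarithmically many when $p\le3$ (Sections 4 and 5).
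- *Matching limits.* Neither threshold can be raised, and the exponent $1-3/p$ is exact (Section 6).

Section 2 fixes the model and Section 3 discusses earlier work. Proofs that are only outlined in the text appear in full in Appendix A.

## 2 Preliminaries

### 2.1 Blowfish Privacy and Error

The domain $\mathcal T$ has $N\ge2$ values. A *database* is a histogram $x\in\mathbb N^{\mathcal T}$ with public total $n$, and $\mathbf 1_u$ is the histogram of a single record $u$. A *policy graph* $G$ on $\mathcal T$ has shortest-path distance $d_G$. We write $\Delta$ for the largest diameter of a component.

**Definition 1 (Blowfish privacy [1]).** Databases are *neighbors* if $x-x'=\mathbf 1_u-\mathbf 1_{u'}$ for an edge $uu'$ of $G$. A mechanism $\mathcal M$ is $(\epsilon,\delta,G)$-private if
$$\Pr[\mathcal M(x)\in S]\le \exp(\epsilon)\Pr[\mathcal M(x')\in S]+\delta$$
for all neighbors and all events $S$.

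The complete graph gives standard bounded DP. We assume $0<\epsilon\le1$ and $0<\delta\le\epsilon/10$.

A *workload* is a matrix $W\in\mathbb R^{q\times\mathcal T}$ with columns $W_u$. The *error* of a mechanism with output $Y\in\mathbb R^q$ is $\max_x\mathbb E\|Y-Wx\|_p$. For a synthetic database $\hat x$ we take $Y=W\hat x$. Let $\mathrm{OPT}_p$ be the infimum of the error over all $(\epsilon,\delta,G)$-private mechanisms. Put
$$h=\lfloor1/\epsilon\rfloor,\qquad \kappa=\max\{1,\min\{n,\epsilon n\Delta\}\},\qquad L=\log_2(Nqn/\delta)>4.$$
We write $a\lesssim b$ if $a\le L^Cb$ for an absolute constant $C$. An unmarked matrix norm is the spectral norm.

### 2.2 Voting Mechanisms

Following [3], a *vote* is any map $v$ from $\mathcal T$ to a probability simplex. Its sensitivity $S(v)$ is the maximum of $\|v(u)-v(u')\|_2$ over the edges of $G$.

**Definition 2 (Voting mechanism).** Fix budgets $\rho_1+\dots+\rho_T\le\rho$. In round $t$ the mechanism chooses a vote $v_t$, using public randomness and earlier releases, and releases
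$$\sum_ux_uv_t(u)+\mathcal N\Big(0,\frac{S(v_t)^2}{2\rho_t}I\Big).$$
After $T$ rounds it computes a synthetic database from the releases.

By composition for concentrated DP [4, 3], such a mechanism is $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta,G)$-private. The budget $\rho_*=\epsilon^2/(9\ln(1/\delta))$ therefore gives $(\epsilon,\delta,G)$-privacy.

Any map $\phi:\mathcal T\to\mathbb R^m$ can serve as a vote. For small $\eta>0$, use
$$v(u)=\tfrac1{2m}\big(\mathbf 1+\eta\phi(u),\ \mathbf 1-\eta\phi(u)\big).$$
Subtracting the two halves of the release and rescaling gives $\sum_ux_u\phi(u)+\mathcal N(0,S(\phi)^2I/(2\rho_t))$.

## 3 Related Work

*Evolutionary synthesis.* González, Fanti and Ramdas [5] and McMillan, Talwar and Zhou [6] bound the Wasserstein error of specific hard-vote algorithms under standard DP. Hu et al. [3] analyze the sensitivity and sharpness of one softmax vote. We compare the whole class of voting mechanisms with the unrestricted optimum.

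*Policy-aware mechanisms.* Haney, Machanavajjhala and Ding [7] raise the problem of error-optimal algorithms under policies. They reduce Blowfish privacy to DP for matrix mechanisms and for tree policies. For general graphs and mechanisms their reduction pays the stretch of a spanning tree, which can be $N-1$.

*Optimality of Gaussian noise.* Under standard DP with $\ell_2$ error, one Gaussian measurement followed by projection is nearly optimal at every database size, and runs in polynomial time [8, 9]. That case of Theorem 2 is thus known. Related results for $p\ge2$ concern large databases [10, 11] or unbiased mechanisms [12]. Nikolov, Tang and Ullman [13] study $\ell_\infty$ error on small databases, and our $\Lambda_p$ is a policy analogue of the restricted factorization norm they discuss. To our knowledge, the two thresholds are new even for standard DP.

*Restricted access to data.* Selection problems separate central DP from the local, shuffle and pan-private models [14, 15]. Our lower bounds use a similar averaging over nearly orthogonal planted signals.

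*Techniques.* Lemma 1 combines a fingerprinting-style score [16] with the power-series device from Krivine's proof of Grothendieck's inequality [17]. Lemma 4 follows the multiscale construction of $\ell_1$-oblivious routings [18]. Lemma 5 draws on uniform sampling for matrix approximation [19]. Lemma 6 uses the projection analysis of [8] and Maurey's empirical method. The competing mechanism in Theorem 8(b) adapts private set cover [20].

## 4 Near-Optimal Voting

### 4.1 What a Policy Allows

For a matrix $X$, let $\lambda_p(X)$ be the minimum of $\|(\|U_j\|_2)_j\|_p$ over factorizations $X=U\Phi$ in which the columns of $\Phi$ have Euclidean norm at most $1$. Here $U_j$ is row $j$ of $U$. A single column costs its $\ell_p$ norm, and placing matrices side by side costs at most the sum of their costs. Define
$$\Lambda_p=\max\ w\cdot\lambda_p\big(W_{u_1}-W_{u_1'},\dots,W_{u_k}-W_{u_k'}\big),$$
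where the maximum is over positive integers $w,k$ with $wk\le n$ and pairs with $w\,d_G(u_i,u_i')\le h$. This describes $k$ groups of $w$ records, each choosing between two values that the policy keeps hard to distinguish.

**Lemma 1 (A lower bound for all mechanisms).** For $1\le p\le\infty$, $\ \Lambda_p\le400\,\mathrm{OPT}_p$.

*Proof idea.* Let the groups choose at random. Correlating the sine and cosine of each query's error with a score for each group yields a factorization. ∎

### 4.2 What Voting Achieves

**Theorem 2 (Voting is nearly optimal up to $p=3$).** For every $G,W,n,\epsilon,\delta$ and every $1\le p\le\infty$, some voting mechanism with budget $\rho_*$ has error
$$\lesssim\ \kappa^{\max\{0,\,1-3/p\}}\Lambda_p\ \le\ 400\,\kappa^{\max\{0,\,1-3/p\}}\,\mathrm{OPT}_p.$$
It uses one round if $p\le2$, and $O(L)$ rounds otherwise.

The case $p=1$ includes the $\ell_1$ marginal errors measured in [3]. It also gives the measure used in [5, 6].

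**Corollary 3 (Wasserstein error).** Fix any metric on $\mathcal T$. One round of voting achieves the optimal worst-case expected $1$-Wasserstein error of $(\epsilon,\delta,G)$-private synthesis, up to a factor $\log^{O(1)}(Nn/\delta)$.

*Proof.* There is a distribution over tree metrics that dominate the given metric and stretch each distance by $O(\log N)$ in expectation [21]. By Carathéodory's theorem, $N^2$ trees suffice. Transport cost on a tree is a weighted $\ell_1$ norm of differences of subtree counts. As in [22], stacking these counts gives a workload with $q=O(N^3)$ for which $\|W(x-x')\|_1$ is within $O(\log N)$ of the transport cost. Apply Theorem 2 with $p=1$. ∎

**Remark 1 (Softness is necessary).** On a connected graph every nonconstant one-hot vote has sensitivity $\sqrt2$ [3], so hard voting satisfies standard DP. Take the path on $\{1,\dots,N\}$, the single query $W_u=u$, and $n\ge h$. Lemma 1 for the complete graph shows that hard voting with budget $\rho_*$ has error $\Omega(N/\epsilon)$. Laplace noise achieves $1/\epsilon$ under the path policy.

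### 4.3 The Mechanism

The mechanism maintains a distribution over synthetic databases. It accepts an answer to a query once the sampled database looks typical for that query, in a sense made precise by Proposition 7.

**Algorithm 1: Posterior voting.**
*Input:* a public prior $\Pi_1$ on databases and a number of rounds $T$.

1. For $t=1,\dots,T$:
   - From $\Pi_t$, build a vote $v_t$ and a rule $J_t$ mapping each database to a set of queries.
   - Release the histogram of $v_t$ with budget $\rho_*/T$.
   - Let $\Pi_{t+1}$ be the posterior, and draw $x^t$ from it.
   - For each unanswered $j\in J_t(x^t)$, record the answer $(Wx^t)_j$.
2. Give unanswered queries the answer $0$. Return a database whose answers are nearest in $\ell_p$ to the recorded ones.

## 5 Error of Soft Votes

Moving $p$ to the nearest point of $[1+1/L,\,L]$ changes the $\ell_p$ norm on $\mathbb R^q$ by at most a factor $2$. We therefore assume in this section that $p$ lies in this interval.

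*With high probability* means with probability at least $1-2^{-CL}$, for a constant $C$ as large as we need. In Lemmas 5 and 6 and Proposition 7, the matrices $A,B,P$ have at most $q$ rows. Their numbers of columns, the parameters $k$ and $\gamma$, and the norms $\|z\|_1$ and $\|\theta\|_1$ are all at most $2^{O(L)}$.

### 5.1 Separating the Scales of a Policy

Call a matrix *$(k,\alpha)$-tame* if its columns lie in the convex hull of a finite set in which any $k$ vectors, repetitions allowed, have $\lambda_p\le\alpha$. Such a matrix is also $(Mk,M\alpha)$-tame for every positive integer $M$. For a vector $\theta\ge0$, write $\bar\theta=\min\{\theta,1\}$ coordinatewise.

**Lemma 4 (Scale decomposition).** Suppose $W$ has a zero column in each component of $G$. Then $W=\sum_iA_i\Theta_i$, with at most $L$ terms and nonnegative matrices $\Theta_i$ of at most $N^2$ rows. For each $i$, either $\|A_i\Theta_ix\|_p\lesssim\Lambda_p$ for all databases $x$, or there is a positive integer $k\lesssim\kappa$ such that:

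(a) $\|\Theta_i(x-x')\|_1\lesssim\epsilon$ for all neighbors;

(b) $\|\overline{\Theta_ix}\|_1\le k$ and $\|\Theta_ix\|_1\le2nN$ for all databases;

(c) $A_i$ is $(k,\alpha)$-tame with $\alpha\lesssim\Lambda_p$.

*Proof idea.* At scale $2^i$, a record votes softly for $O(L)$ centers near it in $d_G$. The differences between consecutive scales telescope to $W$. ∎

### 5.2 Voting for Sampled Candidates

Tameness controls only $k$ columns at a time, whereas a vote must be defined on all of them. The next lemma extends a factorization at the price of a remainder with few large entries. Let $g(t)=t^p$ for $t\le1$ and $g(t)=t^2$ for $t\ge1$.

**Lemma 5 (Extension from a sample).** Let $A$ be $(k,\alpha)$-tame, and let $\mu$ be a measure of mass at most $k$ on its column set $V$. There are a decomposition $A=U\Phi+R$ and a vector $e\ge0$ with $\|e\|_p\lesssim\alpha$ such that:

(a) the columns of $\Phi$ have norm at most $1$, and $\|U_j\|_2\le e_j$;

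(b) all entries of $R$ are $\lesssim k\alpha$ in absolute value;

(c) $\mu\{c:|R_{jc}|>a\}\le g(e_j/a)$ for every row $j$ and every $a>0$.

*Proof idea.* Draw two samples of columns and regress the second on the first. Averaging over the second sample gives each column fixed weights on the first, which serves as the candidate population. ∎

### 5.3 The Exponents Two and Three

Call a random vector $y$ *masked* if $y=\sigma(Z-Z')$, where $\sigma\lesssim1$ is deterministic and $Z,Z'$ are standard Gaussian vectors with arbitrary dependence. For fixed $f$,
$$\Pr\big[|\langle f,y\rangle|>2\sigma t\|f\|_2\big]\le4\exp(-t^2/2).\tag{1}$$
The difference between the true vote histogram and that of a posterior sample has this form. Below, $z^-$ is the negative part of $z$.

**Lemma 6 (Sparse votes).** Let $P$ be a $0/1$ matrix with between $s$ and $2s$ ones in each column, where $s\ge1$, and let $|B|\le P$ entrywise. Suppose $Bz/\sqrt s$ and $Pz/\sqrt s$ are masked. Put $\Omega=\|P|z|\|_1$ and fix $\gamma\ge1$. With high probability,
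$$\|Bz\|_2^2\lesssim\Omega\qquad\text{and}\qquad\sum_{j:\,(Pz^-)_j\le\gamma}|(Bz)_j|^3\lesssim\Omega\sqrt\gamma.$$

*Proof idea.* Take $\gamma=1$. The rows in the sum with error near $t$ can be identified from about $\|z\|_1/t$ sampled columns. A union bound over these short descriptions allows only about $\Omega/t^3$ such rows. ∎

The second-moment bound covers all rows, so one round will suffice for $p\le2$. The third-moment bound covers only lightly loaded rows. Further rounds handle the others.

**Proposition 7 (One round at one scale).** Let $A$ be $(k,\alpha)$-tame, and let $\theta\ge0$ be random with $\|\bar\theta\|_1\le k$. From the law of $\theta$ one can choose $L^{O(1)}$ matrices $\Psi$ with columns of norm at most $2$, and a rule $J$ mapping vectors to sets of rows, with these properties.

(a) If $p\le2$, then $J$ always contains all rows. Otherwise $\Pr[j\notin J(\theta)]\le L^{-2}$ for each $j$.

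(b) Suppose $\theta'$ has the same law as $\theta$ and every $\Psi(\theta-\theta')$ is masked. Then some event $\mathcal E$ of high probability satisfies
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big\|(A(\theta-\theta'))_{J(\theta')}\big\|_p\Big]\lesssim k^{\max\{0,\,1-3/p\}}\alpha.$$

*Proof idea.* Apply Lemma 5 with $\mu=\mathbb E\bar\theta$, split $R$ into dyadic pieces, and apply Lemma 6 to each piece. ∎

### 5.4 Proof of Theorem 2

If $\Lambda_p=0$, then $W$ is constant on components. Voting for one's component has sensitivity zero and gives exact answers. So assume $\Lambda_p>0$.

Choose a root in each component and subtract its column from all columns of that component. This leaves $\Lambda_p$ unchanged. To estimate the subtracted workload, append a large multiple of the component indicator to the first vote. This adds no sensitivity, and a large enough multiple makes the expected error at most $\Lambda_p$. We use these coordinates for nothing else.

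We may thus assume that $W$ vanishes at the roots. Each edge changes $W_u$ by at most $\Lambda_p$ in $\ell_p$, so $\|W_u\|_p\le N\Lambda_p$. The recorded answers therefore always have error at most $2nNq\Lambda_p$, and the failure of a high-probability event contributes negligibly. The final projection, performed for the original workload, at most doubles the error.

There are finitely many databases, and public randomization makes the set of achievable error vectors convex. By the minimax theorem it suffices, up to a factor $2$, to bound the average error when $x$ is drawn from an arbitrary known prior $\Pi_1$. Run Algorithm 1 with that prior, with $T=1$ if $p\le2$ and $T=\lceil CL\rceil$ otherwise.

Condition on the releases and samples before round $t$, so that $x\sim\Pi_t$. Scales of the first kind in Lemma 4 contribute $\lesssim\Lambda_p$ and need no measurement. For every other scale, apply Proposition 7 to $A_i$ and $\theta=\Theta_ix$. Let $F$ stack all the resulting matrices $\Psi\Theta_i$, and use $u\mapsto F\mathbf 1_u$ as the vote. Let $J_t$ be the intersection of the resulting row sets.

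By Lemma 4(a), this vote has sensitivity $\lesssim\epsilon$. The release is thus $y=Fx+\sigma Z$ with $\sigma\lesssim1$. The pairs $(x,y)$ and $(x^t,y)$ have the same law, so also $y=Fx^t+\sigma Z'$ with $Z'$ standard Gaussian. Hence $F(x-x^t)$ is masked. Summing Proposition 7(b) over the scales gives
$$\mathbb E\big\|(W(x-x^t))_{J_t(x^t)}\big\|_p\lesssim\kappa^{\max\{0,\,1-3/p\}}\Lambda_p.\tag{2}$$

For $p\le2$ this covers all queries. For $p>2$, note that $x^t\sim\Pi_t$ given the past. Each query then lies in $J_t(x^t)$ with conditional probability at least $1-1/L\ge1/2$. So all queries are answered with high probability, and summing (2) over the rounds completes the proof. ∎

*Scope of the analysis.* The votes depend on the workload and range over the general class of [3]. We make no claim about a softmax vote at a fixed temperature or about a particular mutation rule. Neither finding the mechanism nor sampling its posterior is shown to be efficient. On a product domain, $\log N$ grows with the number of attributes.

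## 6 Limits of Voting

Both thresholds in Theorem 2 are sharp, even if voting receives the larger budget $\epsilon^2$.

**Theorem 8 (Sharpness).** Fix $p>2$. There are instances with $G$ complete, $n\to\infty$, and $N,q,1/\delta$ polynomial in $n$, on which the following hold for budget $\rho\le\epsilon^2$.

(a) If $2<p\le3$, every one-round voting mechanism has error $\gtrsim n^{(p-2)/(4p)}\,\mathrm{OPT}_p$.

(b) If $3<p\le\infty$, every voting mechanism, with any number of rounds, has error $\gtrsim\kappa^{1-3/p}\,\mathrm{OPT}_p$. Here $\kappa=\epsilon n=n^{1/2-o(1)}$.

*Proof idea.* Each value belongs to many random blocks, and the records all come from one hidden block. A vote has to spread its sensitivity over all blocks containing its value. In (a), a single round therefore misses the contents of the hidden block. In (b), even adaptive votes cannot find the block, although private threshold tests can. ∎

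## 7 Conclusion and Future Work

For $\ell_1$ marginal error and Wasserstein error, a single soft vote obtains nearly all the accuracy that any policy allows. Any polynomial loss that remains for the best vote is shared by all private mechanisms. For general workloads, adaptivity becomes necessary above $p=2$, and voting itself ceases to be sufficient above $p=3$.

It remains open to construct these votes efficiently, to find the trade-off between rounds and error for $2<p\le3$, and to identify the corresponding thresholds for general norms.

## A Full Proofs

### A.1 Proof of Lemma 1

Fix $w,k$ and pairs as in the definition of $\Lambda_p$. For $b\in\{\pm1\}^k$, let $x_b$ contain $w$ copies of $u_i$ if $b_i=1$ and of $u_i'$ otherwise, padded with fixed records. Then $Wx_b$ equals $Xb$ plus a constant vector, where $X$ has columns $\frac w2(W_{u_i}-W_{u_i'})$.

Take $b$ uniform, and let $Y$ be the output of a private mechanism of finite error, minus that constant. Put $\zeta=Xb-Y$ and $e_j=\mathbb E|\zeta_j|$. By convexity, $\|e\|_p$ is at most the mechanism's error. It suffices to factor $X$ with $\|U_j\|_2\le200e_j$.

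*Scores.* Flipping one bit takes at most $h$ protected substitutions. By group privacy, the two output laws satisfy $P(S)\le3P'(S)+2\delta/\epsilon$, so their total variation distance is at most $3/4$. Thus $m_i=\mathbb E[b_i\mid Y,b_{-i}]$ has $\mathbb E|m_i|\le3/4$. The score $\xi_i=(b_i-m_i)/\mathbb E[1-m_i^2]$ therefore satisfies
$$\mathbb E[\xi_i\mid Y,b_{-i}]=0,\qquad\mathbb E[\xi_ib_i]=1,\qquad\mathbb E\xi_i^2\le4,\qquad|\xi_i|\le8.$$
Write $\zeta_j=X_{ji}b_i+r_{ji}$, where $r_{ji}$ is a function of $(Y,b_{-i})$. Then $X_{ji}=\mathbb E[\xi_i\zeta_j]$, so $|X_{ji}|\le8e_j$. Discard rows with $e_j=0$, which vanish, and rescale the others so that $e_j=1/200$.

*Factorization.* We must now show $\gamma_2(X)\le1$, where $\gamma_2=\lambda_\infty$ is the usual factorization norm. It dominates every entry and, by tensoring factorizations, is submultiplicative under entrywise products. Define
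$$F_{ji}=\mathbb E[\xi_i\sin\zeta_j],\qquad F'_{ji}=\mathbb E[\xi_ib_i(1-\cos\zeta_j)].$$
These entries are inner products in $L_2$. Since $\sin^2t\le|t|$ and $(1-\cos t)^2\le2|t|$, both matrices have $\gamma_2$ norm at most $1/5$.

Let $\chi_{ji}=\mathbb E[\xi_ib_i\cos r_{ji}]$. The addition formulas and $\mathbb E[\xi_i\sin r_{ji}]=0$ give
$$F_{ji}=\chi_{ji}\sin X_{ji},\qquad1-F'_{ji}=\chi_{ji}\cos X_{ji}.$$
As $|X_{ji}|<\pi/2$ and $|F'_{ji}|\le1/5$, we obtain $X=\arctan(F/(1-F'))$ entrywise. The geometric series gives $\gamma_2(F/(1-F'))\le1/4$. The arctangent series then gives $\gamma_2(X)\le\sum_{i\ge1}4^{-i}<1$. ∎

### A.2 Proof of Lemma 4

If $G$ has no edges, then $W=0$. Otherwise choose $I$ with $2^{I-1}\le\Delta<2^I$, so that $I\le L$. For $0\le i\le I$ we construct probability vectors $\pi_i(u)$ on $\mathcal T$ such that:

- $\pi_i(u)$ is supported on $O(L)$ vertices within distance $O(2^iL)$ of $u$;
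- $\|\pi_i(u)-\pi_i(u')\|_1=O(L/2^i)$ for each edge $uu'$.

Let $\pi_0(u)=\mathbf 1_u$, and let $\pi_I(u)$ be the point mass at a fixed zero column of the component of $u$.

For $0<i<I$, put $\tau=2^i$. The sparse cover theorem [23] gives vertex sets of diameter $O(\tau\log N)$ such that every ball of radius $\tau$ lies in one of them and every vertex lies in $O(\log N)$ of them. Let $u$ give the set $C$ weight $\min\{1,d_G(u,\mathcal T\setminus C)/\tau\}$, placed on a fixed vertex of $C$. At most $O(L)$ weights are nonzero, their sum is at least $1$, and each changes by at most $1/\tau$ along an edge. Normalizing gives $\pi_i(u)$.

Now fix $1\le i\le I$ and $\tau=2^i$. Define
$$\Theta_i\mathbf 1_u=\frac\tau h\,\pi_{i-1}(u)\otimes\pi_i(u).$$
For each pair $(a,a')$ that occurs, give $A_i$ the column $\frac h\tau(W_a-W_{a'})$. Every such pair is at distance $O(\tau L)$. We have $A_i\Theta_i\mathbf 1_u=W\pi_{i-1}(u)-W\pi_i(u)$, which sums over $i$ to $W_u$. Property (a) follows from the edge bounds for $\pi_{i-1}$ and $\pi_i$.

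Put $\ell=\min\{\tau,h\}$ and $w=\lfloor h/\ell\rfloor$. If $w>n$, then $\ell=\tau$, and pairs within distance $\tau$ satisfy $n\|W_u-W_{u'}\|_p\le\Lambda_p$. Hence $\|A_i\Theta_ix\|_p=O(L)\Lambda_p$, which is the first alternative.

Otherwise let $k_0=\lfloor n/w\rfloor$, so that $n\ell/(2h)\le k_0\le8\kappa$. Any $k_0$ vectors from
$$\mathcal A=\{w(W_u-W_{u'}):d_G(u,u')\le\ell\}$$
have $\lambda_p\le\Lambda_p$, and $0\in\mathcal A$. Cutting a shortest path into $O(L\tau/\ell)$ segments puts each column of $A_i$ in $O(L)\operatorname{conv}\mathcal A$.

The vector $\Theta_ix$ has mass $n\tau/h\le2nN$ and $O(L^2n)$ nonzero coordinates. Using the mass when $\tau\le h$ and the support otherwise gives $\|\overline{\Theta_ix}\|_1=O(L^2k_0)$. A suitable multiple $k=O(L^2)k_0$ satisfies (b) and (c). ∎

### A.3 Proof of Lemma 5

Given a nonempty $V'\subseteq V$, we decompose at least half of its columns. Set $m=2k$, and choose a probability measure $\nu\ge\mu/m+\frac12\mathrm{Unif}(V')$.

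*Regression between two samples.* Draw $2m$ independent pairs $(c_i,a_i)$. Here $c_i\sim\nu$, and $a_i$ lies in the set witnessing tameness, with $\mathbb E[a_i\mid c_i]=A_{c_i}$. Choose a factorization $a_i=U'\phi_i$ of cost at most $4\alpha$ and dimension at most $2m$, depending only on the set $\{a_i\}$. Let $X_0=U'\Phi_0$ and $X_1=U'\Phi_1$ collect the first and last $m$ vectors.

Put $\beta=CL^2$, $M=\sum_i\phi_i\phi_i^\top+\beta I$, and
$$Y_i=M^{-1/2}(\phi_{m+i}\phi_{m+i}^\top-\phi_i\phi_i^\top)M^{-1/2}\qquad(i\le m).$$
Since $\|M^{-1/2}\phi_i\|_2^2\le1/\beta$, we have $\sum_iY_i^2\preceq(2/\beta)I$. Swapping samples $i$ and $m+i$ preserves the joint law and negates $Y_i$. For fixed symmetric $d\times d$ matrices and independent random signs, [24] gives
$$\Pr\Big[\lambda_{\max}\Big(\sum_i\pm Y_i\Big)\ge t\Big]\le d\exp\Big(-\frac{t^2}{2\|\sum_iY_i^2\|}\Big).$$
Taking $t=1/2$ shows that, except with probability $2m\exp(-\beta/16)$,
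$$\Phi_1\Phi_1^\top\preceq3\Phi_0\Phi_0^\top+\beta I.$$

On this event, $\Phi_1$ equals $[\sqrt3\,\Phi_0\ \ \sqrt\beta\,I]$ times a contraction. So $\Phi_1=\Phi_0\Gamma+\Gamma'$ with $\|\Gamma\|\le\sqrt3$ and $\|\Gamma'\|\le\sqrt\beta$. Off the event, take $\Gamma=0$ and $\Gamma'=\Phi_1$, which has norm at most $\sqrt m$. In both cases
$$X_1=X_0\Gamma+r,\qquad r=U'\Gamma'.$$
The rows of $r$ satisfy $\|r_j\|_2\le\|U'_j\|_2\|\Gamma'\|$. Since $p\le L$, it follows that $(\mathbb E\sum_j\|r_j\|_2^p)^{1/p}\lesssim\alpha$. Fix a first sample for which this holds conditionally. From now on expectations are over the second sample. Put $f_j=(\mathbb E\|r_j\|_2^p)^{1/p}$, so that $\|f\|_p\lesssim\alpha$.

*Averaging.* For $c$ in the support of $\nu$, define
$$\bar\Gamma_c=\frac1m\sum_{i\le m}\mathbb E[\Gamma_{\cdot i}\mid c_{m+i}=c],\qquad R_c=\frac1m\sum_{i\le m}\mathbb E[r_{\cdot i}\mid c_{m+i}=c].$$
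Then $A_c=X_0\bar\Gamma_c+R_c$. Property (b) follows from $|r_{ji}|\le4\alpha\|\Gamma'\|$.

Factor the fixed matrix $X_0=U_*\Phi_*$ at cost at most $2\alpha$. By Jensen's inequality,
$$\mathbb E_{c\sim\nu}\|\Phi_*\bar\Gamma_c\|_2^2\le\tfrac1m\mathbb E\|\Phi_*\Gamma\|_F^2\le3.$$
So $\|\Phi_*\bar\Gamma_c\|_2^2\le12$ for at least half of $V'$. On these columns use $U=\sqrt{12}\,U_*$ and $\Phi_c=\Phi_*\bar\Gamma_c/\sqrt{12}$.

*Large entries.* Fix $j$ and $a$, and let $F=\{c:|R_{jc}|>a\}$. The number $Z$ of indices $i\le m$ with $c_{m+i}\in F$ is binomial, with mean $\bar Z=m\nu(F)\ge\mu(F)$. Let $p'\le L+1$ be the exponent conjugate to $p$. Then
$$a\bar Z\le\mathbb E\sum_i|r_{ji}|\mathbf 1\{c_{m+i}\in F\}\le\mathbb E\big[\|r_j\|_2\sqrt Z\big]\le f_j\,(\mathbb EZ^{p'/2})^{1/p'}.$$
Let $s=\lceil p'\rceil$. Expanding in factorial moments gives $\mathbb EZ^s\le s^s\max\{\bar Z,\bar Z^s\}$. The last factor in the display is therefore at most $\sqrt{s\bar Z}$ if $\bar Z\ge1$, and at most $s^2\bar Z^{1/p'}$ otherwise. In both cases $\mu(F)\le\bar Z\le g(s^2f_j/a)$. Set $e_j=\|U_j\|_2+s^2f_j$.

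*All columns.* Start with $V'=V$ and repeat on the untreated columns, $O(L)$ times in all. Place the matrices $U$ side by side, take the direct sum of the matrices $\Phi$, and add the vectors $e$. Property (c) is preserved because $g(t)/t$ is nondecreasing, which makes $g$ superadditive. ∎

### A.4 Proof of Lemma 6

Put $\omega=P|z|$, and note that $s\|z\|_1\le\Omega$. By (1), with high probability $|\langle B_c,Bz\rangle|\lesssim s$ for every column $c$. Hence
$$\|Bz\|_2^2=\sum_cz_c\langle B_c,Bz\rangle\lesssim\Omega.$$

*A counting bound.* We claim that with high probability, for $y\in\{Bz,Pz\}$ and all powers of two $1\le t\le\beta\le2^{O(L)}$,
$$\#\{j:|y_j|\ge t,\ \omega_j\le\beta\}\lesssim\Omega\beta/t^4.\tag{3}$$
It suffices to treat $y=Bz$, since $B=P$ is a special case. We may assume $\|z\|_1\ge t$.

Let $\eta=t^2/(CL\beta)\le t/(CL)$ and $m=\lceil\|z\|_1/\eta\rceil\le2\|z\|_1/\eta$. For fixed $z$, draw $m$ independent vectors, each equal to $\operatorname{sign}(z_c)\mathbf 1_c$ with probability $|z_c|/(\eta m)$ and zero with the remaining probability. Let $\tilde z$ be $\eta$ times their sum. Then $\tilde y=B\tilde z$ and $\tilde\omega=P|\tilde z|$ have means $y$ and $\omega$.

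In row $j$, each of these sums has variance at most $\eta\omega_j$ and terms of size at most $\eta$. Bernstein's inequality and a union bound over the rows give a sample with
$$\omega_j\le4\beta\ \Rightarrow\ |\tilde y_j-y_j|,\,|\tilde\omega_j-\omega_j|\le t/4,\qquad\qquad\omega_j>4\beta\ \Rightarrow\ \tilde\omega_j>2\beta.$$
Define $f_j=\operatorname{sign}(\tilde y_j)$ if $|\tilde y_j|\ge t/2$ and $\tilde\omega_j\le2\beta$, and $f_j=0$ otherwise. The support of $f$ contains the rows counted in (3), and $\langle f,y\rangle\ge t\|f\|_2^2/4$.

For given $(t,\beta,m)$, the vector $f$ lies in a family of size at most $(2|V|+1)^m$ that does not depend on $z$, where $V$ is the column set. Apply (1) with a union bound over these families and all $m\ge1$. With high probability, every member satisfies $\langle f,y\rangle\lesssim\sqrt{sm}\,\|f\|_2$. Thus $\|f\|_2^2\lesssim sm/t^2\lesssim\Omega\beta/t^4$, which proves (3).

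*The third moment.* Consider only rows with $(Pz^-)_j\le\gamma$. Let $\beta_0$ be the least power of two that is at least $8\gamma$.

- Rows with $|(Bz)_j|\le2\sqrt\gamma$ contribute at most $2\sqrt\gamma\,\|Bz\|_2^2\lesssim\Omega\sqrt\gamma$.
- Rows with $\omega_j\le\beta_0$ and $|(Bz)_j|\in[t,2t)$, for a power of two $t\ge\sqrt\gamma$, contribute $\lesssim\Omega\gamma/t\le\Omega\sqrt\gamma$ by (3).
- Rows with $\omega_j\in(\beta/2,\beta]$, for a power of two $\beta\ge2\beta_0$, satisfy $(Pz)_j=\omega_j-2(Pz^-)_j\ge\beta/4$. By (3) for $Pz$ there are $\lesssim\Omega/\beta^3$ of them, and each contributes at most $\beta^3$.

Summing over the $O(L)$ values of $t$ and $\beta$ completes the proof. ∎

### A.5 Proof of Proposition 7

Assume $\alpha>0$, and apply Lemma 5 with $\mu=\mathbb E\bar\theta$. Set aside the entries of $R$ of absolute value at most $\alpha/(qk)$. Split the others in three dyadic steps:

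1. by absolute value, into ranges $(a,2a]$;
2. by row, so that $\max\{1,t_j^2\}\in[\gamma,2\gamma)$, where $t_j=e_j/a$ and $\gamma\in\{1,2,4,\dots\}$;
3. by column, so that each column has between $s$ and $2s$ nonzero entries.

This gives $O(L^3)$ pieces. Write each as $2aB$, restricted to its rows and columns, and let $P$ be its nonzero pattern. The matrices $\Psi$ are the identity, $\Phi$, and all the matrices $B/\sqrt s$ and $P/\sqrt s$.

In each piece, $\mathbb E(P\bar\theta)_j\le g(t_j)\le2\gamma$. For $p>2$, let $J(\theta)$ consist of the rows with $(P\bar\theta)_j\le CL^5\gamma$ in every piece containing them. For $p\le2$, let it contain all rows. Markov's inequality gives (a).

For (b), put $z=\theta-\theta'$. Let $\mathcal E$ be the intersection of the high-probability events used below; all expectations are restricted to $\mathcal E$. Since $z$ is masked, $\|z\|_\infty\lesssim1$. As $z^+\le\theta$ and $z^-\le\theta'$, we get
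$$z^+\lesssim\bar\theta,\qquad z^-\lesssim\bar\theta',\qquad\|z\|_1\lesssim k.$$
The entries set aside therefore contribute $\lesssim\alpha$. Since $\Phi z$ is masked, $|(U\Phi z)_j|\lesssim e_j$ for all $j$, which also contributes $\lesssim\alpha$.

Fix a piece, and let $y$ be $Bz$ restricted to $J(\theta')$. Because $a\|t\|_p\lesssim\alpha$, it remains to show
$$\mathbb E\|y\|_p\lesssim k^{\max\{0,\,1-3/p\}}\|t\|_p.$$
We use Lemma 6 and the bound $\mathbb E\Omega\lesssim\sum_jg(t_j)$.

*Case $p\le2$.* If $\gamma=1$, then $g(t_j)\le2t_j^p$ and $\|y\|_p^p\le\|y\|_1+\|y\|_2^2\lesssim\Omega$, which suffices. If $\gamma\ge2$ and the piece has $Q$ rows, then $\mathbb E\Omega\lesssim Q\gamma$. So
$$\mathbb E\|y\|_p\le Q^{1/p-1/2}\,\mathbb E\|y\|_2\lesssim Q^{1/p}\sqrt\gamma\le\|t\|_p.$$

*Case $p>2$.* Rows of $J(\theta')$ have $(Pz^-)_j\lesssim\gamma$. Lemma 6, with $\gamma$ enlarged by $L^{O(1)}$, gives $\|y\|_2^2\lesssim\Omega$ and $\|y\|_3^3\lesssim\Omega\sqrt\gamma$. Also $\|y\|_\infty\le\|z\|_1\lesssim k$. Interpolating between these three bounds gives
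$$\|y\|_p\lesssim k^{\max\{0,\,1-3/p\}}\big(\Omega\gamma^{p/2-1}\big)^{1/p}.$$
Finally, $g(t_j)\gamma^{p/2-1}\le2t_j^p$ in every row of the piece. Jensen's inequality finishes the proof. ∎

### A.6 Proof of Theorem 8

*A random incidence matrix.* Let $D$ be large, and let $Q\ge1$ be a power of two that is at most polynomial in $D$. Put $K=3QD^3$ and $N=1000Q^4D^8$. Let $A$ be an $N\times N$ matrix whose rows $A_j$ are independent histograms of $D$ uniform draws from $\mathcal T$. Group the rows into blocks of size $Q$. Form a bipartite multigraph between blocks and columns, with one edge for each draw.

With positive probability, the following all hold for an absolute constant $C_0$.

1. Every column sum is at most $2D$.
2. $\|A-\frac DN\mathbf 1\mathbf 1^\top\|^2\le C_0D\ln N$.
3. Every set of $s$ vertices, $1\le s\le K$, spans fewer than $2s$ edges.
4. At least half of the blocks have no repeated draw.

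Property 1 is a Chernoff bound. For property 2, the centered draws are independent matrices of norm at most $1$, with both variance parameters at most $D$. The matrix Bernstein inequality [24] bounds the probability that their sum has norm above $t$ by $2N\exp(-t^2/(2D+2t/3))$. Property 3 fails with probability at most
$$\sum_{s\le K}(2N)^s\binom{sQD}{2s}\Big(\frac sN\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{8Q^2D^2K^2}N\Big)^s<0.1.$$
Property 4 follows from Markov's inequality, since a block has a repeat with probability at most $(QD)^2/N$.

Fix such an $A$. A set $V$ of at most $QD^2$ columns, together with its adjacent blocks, has at most $K$ vertices. By property 3 we can repeatedly remove a vertex of degree at most $3$ and assign its remaining edges to it. Thus the restriction of $A$ to $V$ splits into nonnegative matrices
$$A_V=A'+A'',\tag{4}$$
where each block of $A'$ and each column of $A''$ has sum at most $3$. Property 3 also shows that all entries of $A$ are at most $3$.

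*Information in one vote.* Set $\epsilon^2=1/(100C_0D\ln N)$, $\delta=1/N$ and $x^\circ=\frac DN\mathbf 1$. View a nonconstant vote $v$ as a matrix with columns $v(u)$, and define
$$\iota_j=\|v(A_j-x^\circ)\|_2^2/S(v)^2.$$
Each $A_j-x^\circ$ sums to zero, so we may subtract one column of $v$ from all of them. As $G$ is complete, this makes $\|v\|_F^2\le NS(v)^2$. Property 2 then gives
$$\frac1N\sum_j\iota_j\le C_0D\ln N=\frac1{100\epsilon^2}.\tag{5}$$
A constant vote carries no information, and we set $\iota_j=0$ for it.

**Part (a).** Let $Q$ be the least power of two with $Q^{p/2-1}\ge D$, and let $n=QD/2=\Theta(D^{p/(p-2)})$. Take $W=(I\otimes H)A$, where $H$ is a $Q\times Q$ Hadamard matrix acting on each block.

*Error of one round.* Choose uniformly a block with no repeated draw, and pair up its rows. Use $Q/2$ uniform bits $b$ to select one row from each pair, and let $x_b$ be the sum of the selected rows. On this block, $Ax_b$ equals $D$ in the selected rows and $0$ in the others. If $b$ and $b'$ differ in $d$ bits, then
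$$\|W(x_b-x_{b'})\|_p\ge Q^{1/p-1/2}\cdot\sqrt Q\cdot D\sqrt{2d}.$$

Condition on the vote, which is independent of the block. Flipping the bit of a pair $\{j,j'\}$ gives releases with KL divergence at most $2\rho(\iota_j+\iota_{j'})$. By (5) and property 4, this averages to at most $0.08$. By Pinsker's inequality the average total variation distance is at most $0.2$.

Any guess for $b$, even one that knows the block, therefore gets $d$ bits wrong with $\mathbb Ed\ge0.2Q$. Since $2d\le Q$, we have $\mathbb E\sqrt{2d}\ge0.4\sqrt Q$. Guessing the $b'$ whose answers are nearest to the output shows that the error is at least $0.2\,Q^{1/p+1/2}D$.

*Optimal error.* Apply (4) to $k\le n$ columns. The matrix $(I\otimes H)A'$ has at most $2kDQ$ nonzero rows, each of norm at most $3$. With $\Phi=I$, it costs at most $3(2kDQ)^{1/p}$.

For $(I\otimes H)A''$, let $\Phi$ consist of the nonzero rows of $A''/3$. If block $i$ contains $m_i\le Q$ of them, then $\sum_im_i\le3k$. The cost is at most
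$$3\Big(\sum_iQm_i^{p/2}\Big)^{1/p}\le3(3kQ^{p/2})^{1/p}.$$

Stacking factorizations gives $\lambda_p(X\pm X')\le\sqrt2(\lambda_p(X)+\lambda_p(X'))$. Since $DQ\le Q^{p/2}$, any $k$ differences of columns of $W$ cost $O(k^{1/p}\sqrt Q)$. With $w\le h\lesssim\sqrt D$ and $k\le n/w$, this yields
$$\Lambda_p=O\big(h^{1-1/p}n^{1/p}\sqrt Q\big)\lesssim Q^{1/p+1/2}D^{1/2+1/(2p)}\le Q^{1/p+1/2}D^{3/4}.$$
Theorem 2 gives $\mathrm{OPT}_p\lesssim\Lambda_p$. The ratio is therefore $\gtrsim D^{1/4}=\Theta(n^{(p-2)/(4p)})$.

**Part (b).** Take $Q=1$, $n=D$ and $W=A$.

*Error of voting.* Each row $A_j$ is a database, and its answer to query $j$ is at least $D$. Let $\mathbb P_j$ be the law of the transcript and output on this database. Let $\mathbb P^\circ$ be the law obtained by running the same mechanism on the fractional histogram $x^\circ$.

By the chain rule, $\mathrm{KL}(\mathbb P^\circ\|\mathbb P_j)=\mathbb E^\circ\sum_t\rho_t\,\iota_j(v_t)$. By (5) this averages over $j$ to at most $1/100$, whatever the number of rounds. The average total variation distance is thus at most $0.1$.

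Every database $\hat x$ has $\|A\hat x\|_1\le2D^2$, so at most $4D$ of its answers reach $D/2$. For some $j$, therefore,
$$\mathbb P_j\big[(A\hat x)_j\ge D/2\big]\le0.1+4D/N<1/2.$$
The error on $A_j$ is at least $D/4$.

*A better mechanism.* Put $\beta=\epsilon/(6\ln(1/\delta))$ and $t=3\ln N/\beta$. Start with $V=\emptyset$ and scan the rows. For row $j$, let $y_j$ count the records whose values lie in its support but outside $V$. Declare the row positive with probability
$$\pi_j=\frac1{1+\exp(-\beta(y_j-t))},$$
and in that case add its support to $V$.

To check privacy, compare a database containing $u$ with its neighbor containing $u'$ instead. Consider the likelihood ratio of a fixed transcript, the first database over the second.

- Among tests whose count is larger by one in the first database, at most one is positive, because it puts $u$ in $V$. That test contributes at most $\exp(\beta)$, and the negative ones contribute at most $1$.
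- Among tests whose count is smaller by one, a positive test contributes at most $1$ and is the last of its kind. A negative test contributes $1+\pi_j(\exp(\beta)-1)\le\exp(2\beta\pi_j)$, with $\pi_j$ computed on the first database.

Along tests of the second kind, $\mathbf 1\{\text{all negative so far}\}\exp(\sum\pi_j)$ is a supermartingale under the first database. So the sum of $\pi_j$ over the negative ones exceeds $\ln(1/\delta)$ with probability at most $\delta$. Otherwise the ratio is at most $\exp(\epsilon/2)$. The scan is therefore $(\epsilon/2,\delta)$-DP.

Except with probability $N^{-2}$, no row with $y_j=0$ is positive and no row with $y_j\ge2t$ is negative. Then at most $n$ rows are positive, so $|V|\le D^2$. Moreover, records outside $V$ contribute at most $6t$ to each answer. If $|V|>D^2$, output a fixed database.

Otherwise take the decomposition (4), and let $x_V$ be the histogram restricted to $V$. The pair $(x_V,A''x_V)$ has $\ell_1$ sensitivity at most $8$. Release it with Laplace noise of scale $16/\epsilon$, which costs a further $\epsilon/2$. Apply $A'$ to the first part and add the second. Since rows of $A'$ sum to at most $3$, this estimates $Ax$ with $\ell_\infty$ error $\lesssim1/\epsilon\lesssim\sqrt D$, except with probability $O(N^{-2})$.

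Output a database whose answers are nearest to this estimate in $\ell_\infty$. This at most doubles the $\ell_\infty$ error, and the $\ell_1$ error is always at most $4D^2$. Interpolation gives
$$\mathrm{OPT}_p\lesssim(D^2)^{1/p}(\sqrt D)^{1-1/p}=D^{1/2+3/(2p)}.$$
Since $\kappa=\epsilon D\le\sqrt D$, the ratio of $D/4$ to this bound is $\gtrsim\kappa^{1-3/p}$. ∎
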